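# Doubly Optimal Bandit Learning in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ players repeat an unknown monotone game for $T$ rounds. Each picks an action from an $n$-dimensional convex set and sees only a noisy value of her own cost. We give an uncoupled algorithm with two guarantees. Against any adaptive adversary, its regret is $\tilde O(n^{3/2}\sqrt T)$. If all players use it, a weighted ergodic average of play is a Nash equilibrium up to an error of $\mathrm{poly}(n,N,\log T)/\sqrt T$. Both rates are optimal in $T$ up to logarithms, and neither needs smoothness or strong monotonicity. The players certify their own negative regret and spend it on exploration. We show that whenever an attempt to reach equilibrium fails, some player has earned enough to double her exploration budget. With feedback delays of at most $d$ rounds, the regret has the optimal order $\sqrt{dT}$ and the error has order $\sqrt{d/T}$.

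## 1 Introduction

An agent who learns among other agents needs two things from her algorithm. She cannot rely on the others, so she wants low regret however they behave. If they use the same algorithm, she also wants the group to find an equilibrium quickly. An algorithm with the best possible rate for both goals is called *doubly optimal*.

Bistritz et al. (2022) studied these goals under delayed bandit feedback. They showed that weighted averages of play approach the coarse correlated equilibria (CCE) of a general game, and the Nash equilibria (NE) of a two-player zero-sum game. For convex action sets they used the FKM algorithm, whose regret is of order $T^{3/4}$, and they asked which algorithms are best.

Monotone games are the standard setting for learning an NE beyond the zero-sum case. They include convex-concave games, convex potential games and linear Cournot markets. In these games low regret does not imply convergence. Let two players on $[-1,1]$ both pay $(x_1-x_2)^2/8$, and let them alternate between $(1,\frac12)$ and $(-\frac12,-1)$. Each pays $4/128$ per round, while her best fixed action pays $9/128$. Yet their average $(\frac14,-\frac14)$ is not an NE. Reserving rounds for pure exploration does not solve the problem either. Regret $\sqrt T$ pays for only $\sqrt T$ such rounds, and these cannot give an error below order $T^{-1/4}$.

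The example also suggests a way out, since its players have *negative* regret to spend. Our main contribution turns this observation into a doubly optimal algorithm for all monotone games. It has three parts:

1. A learner for bandit convex optimization that certifies negative regret when her costs curve at points far from each other.
2. An anchored learner that explores widely at first and then ever more narrowly. Her early exploration is expensive.
3. A doubling trick that lets each player switch from the first learner to the second as early as she can afford.

### 1.1 Previous Work

Bandit learning in the games of Rosen (1965) was studied by Bravo et al. (2018), and under delays by Héliou et al. (2020). For smooth, *strongly* monotone games, Drusvyatskiy et al. (2022) and Ba et al. (2025) bring the squared distance from the NE down to order $T^{-1/2}$. The latter algorithm also has $\tilde O(\sqrt T)$ regret on smooth, strongly convex costs. Cai and Zheng (2023) remove strong monotonicity when exact gradients are observed.

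For merely monotone games with bandit feedback, Tatarenko and Kamgarpour (2019) prove asymptotic convergence. Dong et al. (2024) report regret $\tilde O(T^{3/4})$ and convergence rate $\tilde O(T^{-1/4})$ under smoothness and a curvature condition. We know of no earlier algorithm for this class that combines $\sqrt T$ regret with error $1/\sqrt T$. The works above concern the last iterate, while we follow Bistritz et al. (2022) in averaging. The actions themselves cannot converge at rate $1/\sqrt T$; see Fiegel et al. (2026) and Proposition 1.

Bistritz et al. (2022) remark that a strictly monotone game has a unique CCE. The theorem they cite (Ui, 2008) concerns correlated equilibria. Adding a small multiple of $|x|^2$ to our example shows that it does not extend to coarse ones.

For a single agent, FKM is due to Flaxman et al. (2005), and Ryabchenko et al. (2026) improved its dependence on delays. Bubeck et al. (2017) achieved $\mathrm{poly}(n)\sqrt T$ regret, up to logarithms, and used negative regret to pay for restarts. Fokkema et al. (2024) and Bakhtiari et al. (2026) shape exploration by estimated curvature, and the latter reach $\tilde O(n^{3/2}\sqrt T)$.

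We borrow both ideas. We also use Blackwell's (1956) strategy in conic form (Abernethy et al., 2011), and constraint steps in the manner of Polyak (1967). The anchored learner was suggested by Halpern's (1967) iteration and by recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024).

### 1.2 Outline

Section 2 gives the model and the results. Section 3 gives a sufficient condition for a weighted average to be an approximate NE. Section 4 presents the two learners, and Section 5 the doubling trick. Section 6 treats delays, and Section 7 concludes. The technical proofs are in the appendices.

## 2 Problem Formulation

A player has a convex body $\mathcal K\subset\mathbb R^n$ of actions. By John's theorem we may assume $\mathbb B\subseteq\mathcal K\subseteq n\mathbb B$, where $\mathbb B$ is the Euclidean unit ball.

In round $t$ an adversary who knows the past chooses a convex $f_t:\mathcal K\to[0,1]$. The player draws $X_t\in\mathcal K$ using fresh randomness. She observes $Y_t\in[0,1]$, whose mean given the past, $f_t$ and $X_t$ is $f_t(X_t)$. Until Section 6, this observation arrives before the next round. Her regret is
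$$\mathrm{Reg}(T)=\sup_{y\in\mathcal K}\sum_{t=1}^T\big(f_t(X_t)-f_t(y)\big).$$

**Definition 1.** Let each player $i\le N$ have an action set $\mathcal K_i$ as above and a continuous cost $u_i:\prod_k\mathcal K_k\to[0,1]$ that is convex in her own action. The game is *monotone* if there are measurable subgradients $F_i(x)\in\partial_{x_i}u_i(x)$ such that $F=(F_1,\dots,F_N)$ satisfies
$$\langle F(x)-F(x'),x-x'\rangle\ge0$$
at all interior points $x,x'$. The *Nash gap* of a profile is
$$\mathrm{Gap}(x)=\max_i\max_{y\in\mathcal K_i}\big(u_i(x)-u_i(y,x_{-i})\big).$$

Affine changes of a player's coordinates preserve monotonicity. So do dummy coordinates, so the common dimension $n$ is no restriction.

In *self-play*, all players run the same algorithm with independent randomness, and the observation of player $i$ has conditional mean $u_i(X_t)$. The players share a clock and the algorithm's parameters. They never communicate or see each other's actions or costs.

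We write $\|v\|_M=\sqrt{v^\top Mv}$. The notation $\tilde O$ hides constants and powers of $\log(nNT/\delta)$.

### 2.1 Results and Contribution

The algorithm splits the horizon into $C$ cycles. At the end of a cycle, each player outputs a weighted average $\bar\mu_i$ of her mean actions in that cycle. The weights are fixed in advance. She may also *promote* herself by raising her budget. Let $P=N\lceil\log_2T\rceil$.

**Theorem 1.** Let $\delta\in(0,1)$ and $1\le C\le T$. There is an $\varepsilon=\tilde O\big(N^3n^{13/2}C^{3/2}/\sqrt T\big)$ such that Algorithm 2 has the following properties.

1. Against any adaptive adversary, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\tilde O\big(N^2n^{13/2}C^{3/2}\sqrt T\big).$$
2. In self-play in any monotone game, with probability at least $1-\delta$, at most $P$ cycles contain a promotion, and every other cycle has $\mathrm{Gap}(\bar\mu)\le\varepsilon$.
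3. Suppose also that the conditional law of the observations depends only on the current action profile. Then the last cycle has $\mathrm{Gap}(\bar\mu)\le\varepsilon$ with probability at least $1-\delta-P^2/C$.

With $C=P+1$, an observer who collects the outputs and the promotion bits finds an $\varepsilon$-NE with probability $1-\delta$. Part 3 needs no observer. The large factor in the regret can be moved into the gap.

**Corollary 1.** Let $p,\delta\in(0,\frac12)$. There is an uncoupled algorithm whose regret against any adaptive adversary is $\tilde O(n^{3/2}\sqrt T)$ with probability at least $1-\delta$. In self-play, under the assumptions of part 3, a fixed weighted average of its mean actions has Nash gap at most
$$\mathrm{poly}\big(n,N,1/p,\log(T/\delta)\big)/\sqrt T$$
with probability at least $1-p-\delta$.

Table 1 compares our rates under delays, proved in Section 6, with those of FKM.

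| | $d_t\le t^{1/4}$ | $d_t\le t^{3/4}$ | $d_t=O(t\log t)$ |
|---|---|---|---|
| FKM regret | $T^{3/4}$ | $T^{11/12}$ | $T$ |
| Our regret | $T^{5/8}$ | $T^{7/8}$ | $T$ |
| FKM error, CCE of convex games | $T^{-1/8}$ | $T^{-1/24}$ | $(\log\log\log T)^{-1/3}$ |
| Our error, NE of monotone games | $T^{-3/8}$ | $T^{-1/8}$ | $(\log T)^{-1/2}$ |

*Table 1: Dependence on $T$, omitting lower-order factors. The FKM rows are from Bistritz et al. (2022, Table 2).*

Regret of order $\sqrt T$ is unavoidable even with full information. A standard two-point argument shows that, with noise, our gap is also optimal and the actions themselves cannot attain it.

**Proposition 1.** For any algorithm, even a centralized one, there is a bilinear zero-sum game with Bernoulli observations in which its output has gap at least $1/(64\sqrt T)$ with probability at least $1/4$. There is also such a game in which $\mathbb E\sum_t\mathrm{Gap}(X_t)\ge T^{2/3}/256$.

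*Proof.* On $[-1,1]^2$ let $u_1=\frac12+\frac18(x_1-\omega)x_2$ and $u_2=1-u_1$, where $\omega=\pm\Delta$ and $\Delta\le\frac12$. Adding the two players' best gains gives
$$\mathrm{Gap}(x)\ge(|x_2|+|x_1-\omega|)/32.$$
With independent Bernoulli observations, a round at $x$ adds at most $\Delta^2x_2^2$ to the KL divergence between the two games. If the total is at most $1/4$, Pinsker's inequality shows that any guess of the sign of $\omega$ errs with average probability at least $1/4$.

For the first claim take $\Delta=1/(2\sqrt T)$. For the second take $\Delta=T^{-1/3}/2$. Either $\mathbb E\sum_t|X_{2,t}|\ge T^{2/3}$ in one game, or the divergence is at most $1/4$. In the latter case $\mathbb E\sum_t|X_{1,t}-\omega|\ge T\Delta/4$ in one game. ∎

## 3 Monotone Games with Bandit Feedback

Let $L=\lceil\log(100nNT/\delta)\rceil$, and let $Z$ have density proportional to $(1-|z|^2)^L$ on $\mathbb B$. A *step* of a player has a weight $w>0$, a center $\mu$, and a shape $\Sigma\succ0$, with $A=\Sigma^{1/2}$. There are two kinds of step, and each defines a vector $g$ and a matrix $H$.

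- **Play.** If $\mu+A\mathbb B\subseteq\mathcal K$, the player uses the action $X=\mu+AZ$. For the current cost $f$,
$$g=\mathbb E\nabla f(X),\qquad H=\mathbb E[\nabla f(X)Z^\top]A^{-1}.$$
- **Cut.** Otherwise, separation gives a $g$ with $\|g\|_\Sigma=1$ and $\langle g,y-\mu\rangle\le1$ for all $y\in\mathcal K$. We put $H=gg^\top$. A cut is an internal computation and uses no round.

When analyzing self-play, we take $f$ to be $u_i$ averaged over the other players' current randomness. Then $F_i$, evaluated at the random action profile, can replace $\nabla f(X)$ in these expectations.

For either kind of step, let $h(v)=v^\top Hv/\|v\|_{\Sigma^{-1}}$, with $h(0)=0$.

**Lemma 1.** The matrix $H$ is symmetric and positive semidefinite. For a play and any $y\in\mathcal K$,
$$\mathbb Ef(X)-f(y)\le\langle g,\mu-y\rangle+2\operatorname{tr}(\Sigma H)-h(y-\mu).\tag{1}$$
For a cut, the right side of (1) is nonnegative, and
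$$\langle g,\mu-x\rangle+\operatorname{tr}(\Sigma H)\ge h(v)\quad\text{whenever }x\pm v\in\mathcal K.\tag{2}$$

*Proof.* See Appendix A. ∎

Let $j$ range over all of a player's steps so far, and $t$ over her plays. Define
$$s=\sum_tw_t,\qquad\bar\mu=\frac1s\sum_tw_t\mu_t,\qquad G=\sum_jw_jg_j,\qquad\tau=\sum_jw_j\operatorname{tr}(\Sigma_jH_j),$$
$$\mathcal L(y)=\sum_jw_j\langle g_j,\mu_j-y\rangle,\qquad c=\mathcal L(\bar\mu).$$
Thus $\mathcal L$ is her linearized weighted regret.

For the rest of this section, assume that all players of a monotone game have made one play in each of the same rounds, with the same weights. They may have made any number of cuts. Assume also that each has a matrix $M\succ0$ with
$$\sum_jw_jh_j(v)\ge\tfrac12\|v\|_M-1\quad\text{for all }|v|\le2n.\tag{3}$$
A player's *width* is
$$W=\frac1s\sum_tw_t\max\{\|v\|_M:\|v\|_{\Sigma_t^{-1}}\le1\}.$$

Monotonicity enters the analysis only through the next two lemmas.

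**Lemma 2.** $\sum_i(c_i+\tau_i)\ge\sum_i(W_i/4-1/2)$.

**Lemma 3 (Equilibrium certificate).** Let $U\ge4$ and suppose that $\sum_i(c_i+\tau_i)\le U/8$. Suppose that every player has $\|G\|_{M^{-1}}\le1/4$, and $\|v\|_{\Sigma_t^{-1}}\le\|v\|_M/w_1$ for all $v$ and $t$. Then
$$\mathrm{Gap}(\bar\mu)\le\frac Us\Big(2+\log\frac s{w_1}\Big).$$

*Proofs.* See Appendix B. ∎

## 4 A Budgeted Algorithm for Adversarial Bandit Convex Optimization

A cycle has $m=\lfloor T/C\rfloor$ rounds. The parameters are
$$\alpha=L/m,\quad S=8(n+2L),\quad\Lambda=20nL,\quad U=24N\Lambda,\quad R=160\Lambda LC,$$
$$\theta=13\Lambda S\sqrt{nmL},\qquad\gamma=20\alpha\theta L\sqrt U,\qquad B_0=80LU^2R\theta,\qquad\zeta=\theta/B_0.$$

We prove Theorem 1 with regret bound $RB_0$ and with $\varepsilon=8L^2UB_0/m$. If $B_0>m$, both bounds are trivial and the player always plays $0$. So assume $B_0\le m$. In particular, $\alpha,\zeta\le1/100$.

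Fix a *budget* $B\in[B_0,m]$. All steps in round $t$ of a cycle use
$$w_t=e^{\alpha(t-m)}/B_0,\qquad a_t=\min\{Bw_t,1\},\qquad\eta_t=w_t/a_t=\max\{1/B,w_t\}.$$
These sequences are nondecreasing, with $a_t\ge w_1$ and $\theta\eta_t\le\zeta$. Since $w_1\le1/(100m)$, the partial sums $s_t=w_1+\dots+w_t$ satisfy
$$\frac1{2\alpha B_0}\le s_m\le\frac2{\alpha B_0},\qquad w_t\le2\alpha s_{t-1}\ \text{ whenever }Bw_t>1.\tag{4}$$

The algorithm works in homogeneous coordinates, written in bold. It keeps a matrix $\mathbf M\succ0$ of size $n+1$ and a vector $\hat{\mathbf G}\in\mathbb R^{n+1}$. Let $M$ be the upper left $n\times n$ block of $\mathbf M$, and $\hat G$ the first $n$ coordinates of $\hat{\mathbf G}$. Put
$$Q(y)=\|(y,1)\|_{\mathbf M},\qquad\hat{\mathcal L}(y)=-\langle\hat{\mathbf G},(y,1)\rangle,\qquad\hat c=\hat{\mathcal L}(\bar\mu),\qquad q=\frac{\hat G}{\gamma s}.$$

---

**Algorithm 1: One run with budget $B$**

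**Initialization:** Set $\mathbf M=\lambda^2I$ with $\lambda=w_1/(2n)$. Set $\hat{\mathbf G}=0$ and $\hat{\mathbf D}=0$.

**In round $t$, repeat the following until a play has been made.**

1. Choose the center.
   - *Matching mode*, if $Bw_t\le1$. Write $\mathbf M^{-1}\hat{\mathbf G}=(p,p_0)$ with $p_0\in\mathbb R$. If $p_0=0$, replace it by $1/(BQ(0))$. Set $\mu=p/p_0$.
   - *Anchored mode*, if $Bw_t>1$. Stop the run unless
$$\|q\|^2_{M^{-1}}\le U\quad\text{and}\quad\hat{\mathcal L}(y)\le Q(y)/8+4Bw_t\ \text{ for all }y\in\mathcal K.\tag{5}$$
   Set $\mu=\bar\mu-M^{-1}q/(\gamma s)$.
2. Set $\Pi=[\,I,\,-\mu\,]\in\mathbb R^{n\times(n+1)}$ and $\Sigma=a_t^2\,\Pi\mathbf M^{-1}\Pi^\top$.
3. For a cut, set $\hat g=g$ and $\hat H=H$. For a play, observe $Y$, let $\tilde\sigma=\min\{2L/(1-|Z|^2),S\}$, and set
$$\hat g=Y\tilde\sigma A^{-1}Z,\qquad\hat H=YA^{-1}(\tilde\sigma ZZ^\top-I)A^{-1}.$$
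4. Add $w_t\Pi^\top\hat g$ to $\hat{\mathbf G}$. Add $w_ta_t\mathbf M^{-1/2}\Pi^\top\hat H\Pi\mathbf M^{-1/2}$ to $\hat{\mathbf D}$.
5. If $\operatorname{tr}\hat{\mathbf D}\ge1$, an *epoch* ends. Replace $\mathbf M$ by $\mathbf M^{1/2}(I+\hat{\mathbf D}_+)\mathbf M^{1/2}$, where $\hat{\mathbf D}_+$ is the positive part, and reset $\hat{\mathbf D}=0$. Stop the run if $\Lambda$ epochs have ended.

---

Each cut adds $\eta_t$ to $\operatorname{tr}\hat{\mathbf D}$, so a round has finitely many steps. The matrix $\mathbf M$ never decreases, and its determinant at least doubles at the end of each epoch.

The ellipsoid $A\mathbb B$ is the image under $\Pi$ of the $\mathbf M$-ball of radius $a_t$. Hence, for every step $j$ so far and the current $\mathbf M$,
$$\|\Pi_j\mathbf p\|_{\Sigma_j^{-1}}\le\|\mathbf p\|_{\mathbf M}/a_j\quad\text{for all }\mathbf p\in\mathbb R^{n+1}.\tag{6}$$
Note that $\Pi_j(y,1)=y-\mu_j$ and $\Pi_j(v,0)=v$. The extra coordinate thus lets one number, $Q(y)$, control the distance from $y$ to every past center.

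Let $\mathbf G=\sum_jw_j\Pi_j^\top g_j$, so that $\mathcal L(y)=-\langle\mathbf G,(y,1)\rangle$.

**Lemma 4.** Suppose that each of at most $N$ players makes at most two runs per cycle. With probability at least $1-\delta/2$, the following hold after every step of every run, where $t$ is the round of that step.

(a) $\|\hat{\mathbf G}-\mathbf G\|_{\mathbf M^{-1}}\le\theta\eta_t$.

(b) $\tau\le2\Lambda a_t$, and the run has made at most $3\Lambda m$ steps.

(c) $\sum_jw_jh_j(\Pi_j\mathbf p)\ge\frac12\|\mathbf p\|_{\mathbf M}-a_t$ whenever $|\mathbf p|\le2n$. In particular, (3) holds.

(d) In matching mode, $\|\hat{\mathbf G}\|_{\mathbf M^{-1}}\le\theta/B$.

(e) Let $Q_*$ be the value of $Q(\bar\mu)$ when anchored mode begins. At that moment and afterwards,
$$\max\{c,\hat c\}+\tfrac12\|q\|_{M^{-1}}^2\le1+2\zeta Q_*.$$

*Proof.* See Appendix C. ∎

We call this the *good event*. Restricting a linear functional to a subspace cannot increase its norm. So (a) and (d) also bound $\|\hat G-G\|_{M^{-1}}$ and $\|\hat G\|_{M^{-1}}$.

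Let $Q_j$ be the function $Q$ after step $j$. The *gain* of a run is
$$\Gamma=\min_{y\in\mathcal K}\max_j\frac{Q_j(y)}{w_j},$$
which the player can compute. Let $\bar f_t$ be the mean of $f_t(X_t)$ over her draw of $Z$.

**Lemma 5 (Regret of a run).** On the good event, no run stops in line 5. Moreover, for every $y\in\mathcal K$, the plays of a run satisfy
$$\sum_t(\bar f_t-f_t(y))\le10\Lambda LB-\Gamma/4.$$

*Proof.* The second inequality of (5) holds before every executed step, by the test or by (d). By (6), the step changes $\hat{\mathcal L}(y)$ by at most $S\eta_tQ(y)\le\zeta Q(y)$. Together with (a), this gives $\mathcal L(y)\le Q(y)/4+4Bw_t$ after the step.

Let $V_j=\sum_tw_t(\bar f_t-f_t(y))$, summed over the plays up to step $j$. Summing (1) over all steps and using (b), (c) and $a_j\le Bw_j$, we obtain
$$V_j\le\mathcal L(y)+4\Lambda a_j-\tfrac12Q_j(y)+a_j\le5\Lambda Bw_j-\tfrac14Q_j(y).\tag{7}$$

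Since $V_j\ge-s_m$, it follows that $Q\le24T$ on $\mathcal K$. Evaluating $Q^2$ at the signed unit vectors gives $\operatorname{tr}\mathbf M\le n(24T)^2$. Also $\lambda\ge e^{-L}/(2nT)$, so $\mathbf M\preceq e^{6L}\lambda^2I$. The determinant has therefore grown by a factor of at most $e^{12nL}<2^\Lambda$. So fewer than $\Lambda$ epochs end.

If $J$ is the last step, summation by parts writes the unweighted sum as
$$\frac{V_J}{w_J}+\sum_{j<J}\Big(\frac1{w_j}-\frac1{w_{j+1}}\Big)V_j.$$
Insert (7). The positive terms add up to at most $5\Lambda B(1+m\alpha)\le10\Lambda LB$. Since $Q_j(y)$ is nondecreasing, the negative terms add up to at most $-Q_j(y)/(4w_j)$ for each $j$. ∎

## 5 Doubling Trick for the Exploration Budget

A larger budget starts anchored mode earlier. A player raises her budget only when her gain pays for all cycles at the new budget.

---

**Algorithm 2: Budget doubling**

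**Initialization:** Set $B=B_0$.

**For each of the $C$ cycles:**

1. Run Algorithm 1 with budget $B$, and output its $\bar\mu$. Let $\Gamma$ be its gain.
2. If the run stops early, finish the cycle with a fresh run of budget $B_0$, using the same round indices. Should that run also stop, play $0$.
3. If $\Gamma>RB$, *promote*: set $B\leftarrow\min\{2B,m\}$.

Play $0$ in the remaining $T-Cm$ rounds.

---

The second run stays in matching mode, so it never stops on the good event. The next lemma shows that a failure to reach equilibrium always earns someone a promotion.

**Lemma 6.** Consider self-play in a monotone game, on the good event. If nobody is promoted in a cycle, then no run of that cycle stops early, and $\mathrm{Gap}(\bar\mu)\le\varepsilon$.

*Proof.* Each player has a point $y^*\in\mathcal K$ with $Q_j(y^*)\le RBw_j$ throughout her first run. By (6), her play in round $r$ satisfies
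$$\|\mu_r-y^*\|_{\Sigma_r^{-1}}\le RBw_r/a_r=R\max\{1,Bw_r\}.$$
In round $t$, the triangle inequality therefore gives
$$Q(\bar\mu)\le Q(y^*)+\frac1s\sum_rw_r\|\mu_r-y^*\|_M\le R\max\{1,Bw_t\}(1+W).\tag{8}$$

Within each round, order the players' cuts arbitrarily and put their joint play last. We argue by induction along this order, starting after the first joint play. The claim is that no run stops and that every player has $W\le U$.

For a player in matching mode, (a), (d) and (8) give
$$c\le2\zeta R(1+W)\le\frac{1+W}{1+U}\le1+\frac W8.\tag{9}$$
For a player in anchored mode, the induction hypothesis and (8) give $Q_*\le R(1+U)$. Hence (e) gives
$$\max\{c,\hat c\}+\tfrac12\|q\|^2_{M^{-1}}\le2.\tag{10}$$
Insert these bounds and $\tau_i\le2\Lambda$ into Lemma 2. The result is
$$\frac18\sum_iW_i+\frac12\sum_{i\text{ anchored}}\|q_i\|^2_{M_i^{-1}}\le N(2\Lambda+3)\le\frac U8.$$

So every $W_i\le U$, and the first test in (5) is passed. By (4), an anchored player then has
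$$\|\hat G\|_{M^{-1}}\le\gamma s_m\sqrt U\le40LU\zeta=\frac1{2UR}.$$
Now $\hat{\mathcal L}(y)=\hat c+\langle\hat G,\bar\mu-y\rangle$. So (8), (10) and $Bw_t>1$ give
$$\hat{\mathcal L}(y)\le2+\frac{Q(y)+Q(\bar\mu)}{2UR}\le\frac{Q(y)}8+3Bw_t.$$
The second test is passed too, which completes the induction.

At the end of the cycle, (9) and (10) give $c_i\le2$. Hence $\sum_i(c_i+\tau_i)\le U/8$. In either mode, (a) and the bounds on $\hat G$ give $\|G\|_{M^{-1}}\le1/4$. The last hypothesis of Lemma 3 follows from (6). Finally, $\log(s_m/w_1)\le2L$, so Lemma 3 and (4) yield
$$\mathrm{Gap}(\bar\mu)\le4LU/s_m\le8L^2UB_0/m.\qquad∎$$

**Proof of Theorem 1.** The stated orders follow from $B_0=\tilde O(N^2n^{11/2}C\sqrt m)$.

*Part 1.* Work on the good event and fix any $y$. By Lemma 5, a cycle with budget $B$ contributes at most $20\Lambda LB-\Gamma/4$ to $\sum_t(\bar f_t-f_t(y))$. Let $B^*$ be the largest budget used. The positive terms add up to at most $20\Lambda LCB^*=RB^*/8$.

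If $B^*>B_0$, some cycle had $\Gamma>RB^*/2$, which cancels them. So in all cases the total is at most $RB_0/8$, simultaneously for every $y$.

By Azuma's inequality, $\sum_t(f_t(X_t)-\bar f_t)\le\sqrt{TL}$ except with probability $e^{-2L}$. The leftover rounds cost at most $C$. Thus $\mathrm{Reg}(T)\le RB_0$.

*Part 2.* In a cycle where a player is promoted, Lemma 5 gives
$$-m\le10\Lambda LB-RB/4\le-RB/8.$$
So $2B\le m$, and her budget does double. This happens at most $\log_2T$ times per player. Lemma 6 covers all other cycles.

*Part 3.* Only the budgets pass from one cycle to the next. The budget vector is therefore a time-homogeneous Markov chain with at most $P$ jumps.

Condition on the sequence of distinct states it visits. The holding times $T_1,T_2,\dots$ before the jumps are then independent and geometric. A geometric variable satisfies $k\,\mathbb P(T_l=k)\le1$ for all $k$. Conditioning on the other holding times, we get
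$$C\,\mathbb P(T_1+\dots+T_j=C)=\sum_{l\le j}\mathbb E\big[T_l\,\mathbf 1\{T_1+\dots+T_j=C\}\big]\le j.$$
Summing over $j\le P$, a jump occurs in cycle $C$ with probability at most $P^2/C$. On the good event every promotion is a jump, so Lemma 6 completes the proof. ∎

**Proof of Corollary 1.** We use Theorem 1 of Bakhtiari et al. (2026), with their affine preprocessing. For any convex body and adaptively chosen convex costs in $[0,1]$, it gives regret $\tilde O(n^{3/2}\sqrt T)$ with probability $1-\delta/2$. It requires centered noise $\xi$ with $\mathbb Ee^{\xi^2}\le2$ conditionally. Our noise qualifies, since $|\xi|\le1$ and $\mathbb E\xi^2\le1/4$.

Take $C=\lceil P^2/p\rceil$ and confidence $\delta/2$ in Theorem 1. Choose a polynomial $\rho\ge1$ in $n,N,C,L$ such that part 1 gives regret at most $\rho\sqrt{T_0}$ for every horizon $T_0\in[C,T]$.

Run Algorithm 2 for $T_0=\lfloor T/\rho^2\rfloor$ rounds, keep its last output, and then switch to their algorithm. The first stage has regret at most $\sqrt T$, and part 3 bounds its gap. If $T_0<C$, skip the first stage, since the claimed gap bound is then trivial. ∎

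## 6 Delayed Feedback

Now let the time-stamped observation of player $i$ from round $t$ arrive at the start of round $t+d_{i,t}$. Delays may differ between players.

**Corollary 2.**

1. If all delays are at most a known $d\le T/C$, then Theorem 1 holds with $\sqrt{dT}$ in place of $\sqrt T$ in the regret, and $\sqrt{d/T}$ in place of $1/\sqrt T$ in the gap.
2. Suppose that $d_{i,t}\le\bar d_t$ for a known sequence of positive integers. Let $t_1=1$ and $t_{k+1}=t_k+\bar d_{t_k}$. If $t_{K+1}\le T$ and $K\ge C$, then the equilibrium guarantees of Theorem 1 hold by round $T$, with $K$ in place of $T$.

*Proof.* For the first claim, use the reduction of Weinberger and Ordentlich (2002). Run one copy of Algorithm 2 on each residue class modulo $d$, with horizon $\lfloor T/d\rfloor$ and confidence $\delta/d$. Each copy receives its feedback before it acts again. Add the regrets, pay at most $d$ for leftover rounds, and use the outputs of the first copy.

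For the second claim, run one copy on rounds $t_1,\dots,t_K$. ∎

The order $\sqrt{dT}$ is optimal even with full information (Weinberger and Ordentlich, 2002). In the second claim $K\to\infty$ with $T$, however fast $\bar d_t$ grows. For $\bar d_t=O(t\log t)$ we may take $K=\Omega(\log T/\log\log T)$, which completes Table 1.

## 7 Conclusions

Under noisy bandit feedback in monotone games, optimal regret and optimal equilibrium learning are compatible, as far as the dependence on $T$ is concerned. The players who need expensive exploration can finance it with their own negative regret.

Three questions remain. The powers of $n$ and $N$ in the gap are large, and we have not tried to optimize them. Without an observer who collects the promotion bits, the gap depends polynomially on $1/p$, where a logarithm might suffice. Finally, we do not claim that the gap $\sqrt{d/T}$ is optimal in $d$. The game is fixed, so delay might cost only an additive term.

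## Appendix A: Proof of Lemma 1

For a play, let $\phi(z)=f(\mu+Az)$ and $\sigma=2L/(1-|Z|^2)$. Convexity and boundedness give $|\nabla\phi(z)|\le1/(1-|z|)$ almost everywhere, so the expectations exist. The density of $Z$ vanishes on the sphere. Integration by parts therefore yields
$$Ag=\mathbb E[\phi(Z)\sigma Z],\qquad AHA=\mathbb E[\nabla\phi(Z)Z^\top]=\mathbb E[\phi(Z)(\sigma ZZ^\top-I)].\tag{11}$$

So $H$ is symmetric. For a unit vector $e$, we have $e^\top AHAe=\mathbb E[\partial_e\phi(Z)\langle e,Z\rangle]$. Pairing $Z$ with its reflection in $e^\perp$ and using convexity shows that this is nonnegative. Also,
$$\operatorname{tr}(\Sigma H)=\mathbb E\langle\nabla f(X),X-\mu\rangle.$$

For $v\ne0$, define the *coordinate of $X$ along $v$* by
$$\xi=\langle A^{-1}v,Z\rangle/|A^{-1}v|\in[-1,1].$$
Its law is symmetric and does not depend on $v$ or $A$. Rotation invariance and the definition of $H$ give
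$$\mathbb E[X\mid\xi]=\mu+\frac{\xi v}{\|v\|_{\Sigma^{-1}}},\qquad\mathbb E[\xi\langle\nabla f(X),v\rangle]=h(v).\tag{12}$$

Let $\beta_y=f(y)-f(X)-\langle\nabla f(X),y-X\rangle\ge0$. Then
$$\mathbb Ef(X)-f(y)=\langle g,\mu-y\rangle+\operatorname{tr}(\Sigma H)-\mathbb E\beta_y.$$
Taking $y=\mu$ and using Jensen's inequality gives $\mathbb E\beta_\mu\le\operatorname{tr}(\Sigma H)$. For $y\ne\mu$, apply (12) with $v=y-\mu$:
$$h(y-\mu)=\mathbb E[\xi(\beta_\mu-\beta_y)]\le\operatorname{tr}(\Sigma H)+\mathbb E\beta_y.$$
This proves (1).

For a cut, $\operatorname{tr}(\Sigma H)=1$ and $h(v)\le|\langle g,v\rangle|$. With $b=\langle g,y-\mu\rangle\le1$, the right side of (1) is at least $2-b-|b|\ge0$. If $x\pm v\in\mathcal K$, then $\langle g,x-\mu\rangle+|\langle g,v\rangle|\le1$, which gives (2). ∎

## Appendix B: Proofs of Lemmas 2 and 3

For step $j$ of player $i$, write
$$\ell_{i,j}(x)=\langle g_{i,j},\mu_{i,j}-x\rangle+\operatorname{tr}(\Sigma_{i,j}H_{i,j}).$$
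For a play this equals $\mathbb E\langle F_i(X),X_i-x\rangle$. Summing over all steps,
$$\sum_jw_j\ell_{i,j}(\bar\mu_i+v)=c_i+\tau_i-\langle G_i,v\rangle.\tag{13}$$
The history is fixed throughout this appendix. Expectations are over fresh samples from the ellipsoids that were used.

**Proof of Lemma 2.** Let $v_{i,r}$ attain the maximum for round $r$ in the definition of $W_i$. Then $\|v_{i,r}\|_{\Sigma_{i,r}^{-1}}=1$ and $\mu_{i,r}\pm v_{i,r}\in\mathcal K_i$.

Fix rounds $t$ and $r$, and let $X$ and $X'$ be action profiles with their distributions. Couple them so that, for each $i$, the actions $X_i$ and $X_i'$ have the same coordinate along $v_{i,r}$. Let them be independent given these coordinates. Monotonicity and (12) give
$$0\le\mathbb E\langle F(X)-F(X'),X-X'\rangle\le\sum_i\big(\ell_{i,t}(\mu_{i,r})+\ell_{i,r}(\mu_{i,t})-h_{i,t}(v_{i,r})\big).$$
Here we dropped the nonpositive terms $-h_{i,r}(v_{i,r})/\|v_{i,r}\|_{\Sigma_{i,t}^{-1}}$. Multiply by $w_tw_r/s$ and sum over $t$ and $r$:
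$$2\sum_i\sum_tw_t\ell_{i,t}(\bar\mu_i)\ge\sum_i\sum_r\frac{w_r}s\sum_tw_th_{i,t}(v_{i,r}).$$

For a cut $j$, averaging (2) over $r$ gives
$$\ell_{i,j}(\bar\mu_i)\ge\sum_r\frac{w_r}sh_{i,j}(v_{i,r})\ge0.$$
So the previous inequality remains true when the sums over $t$ are extended to all steps. By (13) and (3), it then gives $2\sum_i(c_i+\tau_i)\ge\sum_i(W_i/2-1)$. ∎

**Proof of Lemma 3.** Fix a player $i$ with best response $\bar\mu_i+v$ to $\bar\mu_{-i}$. We may assume $v\ne0$. Put
$$x(r)=(\bar\mu_i+rv,\bar\mu_{-i}),\qquad\psi(r)=u_i(x(r)),\qquad\psi'(r)=\langle F_i(x(r)),v\rangle.$$
For $r\in[0,1)$ the profile $x(r)$ is interior. On this interval $\psi'$ is a nondecreasing, nonpositive subgradient of $\psi$.

*The best response is close.* Let $X$ have the distribution of round $t$, and let $\xi$ be the coordinate of $X_i$ along $v$. Set $r=(1+\xi)/2$ and $X'=x(r)$. Then $|F(X')|=O(1/(1-\xi))$ is integrable. By (12),
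$$\mathbb E\langle F(X'),X'-X\rangle=\mathbb E\langle F(x(r)),x(r)-\mu_t\rangle-\frac{\mathbb E[\xi\psi'(r)]}{\|v\|_{\Sigma_{i,t}^{-1}}}.$$

We have $\mathbb E[\xi\psi'(r)]\ge0$, since $\xi$ is symmetric and $\psi'$ is nondecreasing. The law of $r$ does not depend on $t$. So the weighted sum of the display over $t$ is at most $s\,\mathbb E[r\psi'(r)]\le0$.

By monotonicity, the weighted sum of $\mathbb E\langle F(X),X'-X\rangle$ is also nonpositive. By (12), this means
$$\sum_k\sum_tw_t\ell_{k,t}\big(x_k(\tfrac12)\big)\ge\tfrac12\sum_tw_th_{i,t}(v).$$
We may include the cuts by (2), since $x_i(\frac12)\pm v/2\in\mathcal K_i$. Then (13) and (3) give
$$U/8+\|v\|_M/8\ge\|v\|_M/4-1/2,$$
where $M=M_i$. Hence $\|v\|_M\le U+4\le2U$.

*The slope toward it is small.* Now fix $r\in(0,1)$. Apply monotonicity between $x(r)$ and each round, and again include the cuts:
$$-s\,r\psi'(r)\le\sum_k\sum_jw_j\ell_{k,j}(x_k(r))\le U/8+\|v\|_M/4\le U.$$
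For $r_0=w_1/s$, integration gives $\psi(r_0)-\psi(1)\le(U/s)\log(s/w_1)$.

Finally, let $\kappa=w_1/(2U)$. Each ellipsoid played by $i$ contains $\mu_{i,t}-\kappa v$, so $\bar\mu_i-\kappa v\in\mathcal K_i$. Since $\psi$ is convex with values in $[0,1]$,
$$\psi(0)-\psi(r_0)\le r_0/\kappa=2U/s.$$
Adding the two bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 4

### C.1 Concentration

Every step satisfies $|A\hat g|\le S$, $\|A\hat HA\|_F\le2S$ and $\operatorname{tr}(A\hat HA)\le S$.

The variable $|Z|^2$ has the $\mathrm{Beta}(n/2,L+1)$ law. With $\sigma$ as in (11),
$$\mathbb E\sigma^L=(2L)^L\prod_{k=1}^L\frac{n/2+k}k\le(eS/8)^L.$$
Thus $\mathbb E(\sigma-S)_+\le Se^{-L}\le S/T$. By (11), the conditional biases of $A\hat g$ and $A\hat HA$ have Euclidean and Frobenius norm, respectively, at most $S/T$. Cuts have no estimation error.

We use Theorem 3.5 of Pinelis (1994). A Hilbert space martingale with $m$ increments of norm at most $b$ exceeds norm $x$ with probability at most $2e^{-x^2/(2mb^2)}$. We take $x=2b\sqrt{mL}$.

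The matrix $O=a_tA^{-1}\Pi\mathbf M^{-1/2}$ has orthonormal rows. The error of a play in $\mathbf M^{-1/2}\hat{\mathbf G}$ is $\eta_tO^\top A(\hat g-g)$. Its error in $\hat{\mathbf D}$ is $\eta_tO^\top A(\hat H-H)AO$.

Fix a run, an epoch and a round $t$. Sum these errors over the plays of the epoch up to round $t$, noting that membership in the epoch is predictable. Allowing for the bias, the two sums have norms at most
$$5S\eta_t\sqrt{mL}\le\theta\eta_t/\Lambda\qquad\text{and}\qquad9S\eta_t\sqrt{mL}.\tag{14}$$
Each bound fails with probability at most $2e^{-2L}$. The second is a Frobenius bound in dimension $n+1$, so that sum has nuclear norm at most $\theta\eta_t/\Lambda\le\zeta/\Lambda$.

We need one more sum, over the anchored plays up to round $t$. Take $M$ and $q$ before each play, and let $s'$ be the total weight after it. By (4), (5) and (6), the predictable vector $wA^{-1}M^{-1}q/(\gamma s')$ has norm at most $2\alpha\sqrt U/\gamma$. With the same failure probability,
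$$\Big|\sum\frac w{\gamma s'}\langle\hat g-g,M^{-1}q\rangle\Big|\le5S\sqrt{mL}\cdot\frac{2\alpha\sqrt U}\gamma\le\frac1{20}.\tag{15}$$

There are at most $6N\Lambda T\le6NT^2$ sums in all. So all these bounds hold with probability at least $1-\delta/2$. The rest of the proof is deterministic.

### C.2 Parts (a) to (d)

**(a)** Add the first bound in (14) over at most $\Lambda$ epochs, using that $\mathbf M$ is nondecreasing.

**(b)** Let $\mathbf D\succeq0$ be defined like $\hat{\mathbf D}$, with $H$ in place of $\hat H$. Within an epoch, $\operatorname{tr}\hat{\mathbf D}\le1+S\eta_t$, and hence $\operatorname{tr}\mathbf D\le2$. Summing over epochs gives
$$\sum_j\eta_j\operatorname{tr}(\Sigma_jH_j)\le2\Lambda.$$
Since $w_j=a_j\eta_j$, we get $\tau\le2\Lambda a_t$. Each cut contributes at least $1/B\ge1/m$ to the sum. So there are at most $2\Lambda m$ cuts.

**(c)** At the end of an epoch, $\hat{\mathbf D}\succeq-(\zeta/\Lambda)I$. Therefore
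$$\hat{\mathbf D}_+\preceq\hat{\mathbf D}+(\zeta/\Lambda)I\preceq\mathbf D+(2\zeta/\Lambda)I.$$
Let $\mathbf J=\sum_jw_ja_j\Pi_j^\top H_j\Pi_j$. Summing the updates of $\mathbf M$ gives $\mathbf M\preceq\lambda^2I+\mathbf J+2\zeta\mathbf M$, so $\mathbf J\succeq\frac12\mathbf M-\lambda^2I$. By (6), for $\mathbf p\ne0$,
$$\sum_jw_jh_j(\Pi_j\mathbf p)\ge\frac{\mathbf p^\top\mathbf J\mathbf p}{\|\mathbf p\|_{\mathbf M}}\ge\tfrac12\|\mathbf p\|_{\mathbf M}-\lambda|\mathbf p|.$$
Finally, $\lambda|\mathbf p|\le w_1\le a_t$.

**(d)** In matching mode, the increment $w_t\Pi^\top\hat g$ has $\mathbf M^{-1}$-norm at most $S/B$. It is orthogonal to $(p,p_0)$, because $\Pi(p,p_0)=0$. That vector lies within $\mathbf M$-distance $1/B$ of $\mathbf M^{-1}\hat{\mathbf G}$.

So a step increases $\|\hat{\mathbf G}\|^2_{\mathbf M^{-1}}$ by at most $3S^2/B^2$, and an update of $\mathbf M$ cannot increase it. By (b), the total is at most $9\Lambda mS^2/B^2\le\theta^2/B^2$.

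### C.3 Part (e)

In this part, all unmarked norms are $M^{-1}$-norms. When anchored mode begins, (a) and (d) give $\hat c\le\zeta Q_*$ and $|c-\hat c|\le\zeta Q_*$. By (d) and (4), also $\|q\|\le2\alpha\theta/\gamma\le1/10$.

Consider an anchored step, and mark the values after it with primes. For both plays and cuts,
$$\bar\mu'-\bar\mu=(1-s/s')(\mu-\bar\mu).$$
Expanding $c'=\mathcal L'(\bar\mu')$ and inserting the choice of $\mu$, we obtain
$$c'-c=s\Big\langle\frac{G'}{s'}-\frac Gs,\ \mu-\bar\mu\Big\rangle=-\frac1\gamma\Big\langle\frac{G'}{s'}-\frac Gs,\ M^{-1}q\Big\rangle.\tag{16}$$

The same identity holds with hats, where it reads $\hat c'-\hat c=-\langle q'-q,M^{-1}q\rangle$. Hence the step increases $\hat c+\frac12\|q\|^2$ by at most $\frac12\|q'-q\|^2$. An update of $M$ cannot increase it. Now
$$q'-q=\frac{w\hat g}{\gamma s'}-\frac{s'-s}{s'}\,q.$$
Here $\|\hat g\|\le S$, because $\Sigma\succeq M^{-1}$ in anchored mode. The second term vanishes for cuts. By (4), (5) and (b), the total increase is at most
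$$3\Lambda m(2\alpha S/\gamma)^2+4m\alpha^2U\le\tfrac12.$$

It remains to compare $c$ with $\hat c$. By (16), a cut leaves $c-\hat c$ unchanged. A play changes it by
$$\frac w{\gamma s'}\langle\hat g-g,M^{-1}q\rangle+\frac w{\gamma ss'}\langle G-\hat G,M^{-1}q\rangle.$$
By (15), the first terms add up to at most $1/20$.

By (a) and (4), $\|G-\hat G\|\le\theta w\le2\alpha\theta s$. So the second terms add up to at most $4m\alpha^2\theta\sqrt U/\gamma=1/5$. Altogether,
$$\max\{c,\hat c\}+\tfrac12\|q\|^2\le2\zeta Q_*+\tfrac1{200}+\tfrac12+\tfrac14\le1+2\zeta Q_*.\qquad∎$$
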